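# Trust region methods for nonlinear equations can be trapped by saddle points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trust region method of Zhang and Wang resets its radius to a power of the residual norm at every iteration. We ask whether the resulting long trial steps keep it away from saddle points of the residual. For square systems whose Jacobian is nonsingular at the iterates, they exclude every limit at which the curvature is negative on the whole null space of the Jacobian. They do not exclude saddle points. For any values of the parameters, we construct a solvable square cubic system with a nondegenerate saddle point that attracts all nearby starting points outside an arbitrarily thin wedge. We also treat the traditional method with thresholds 1/4 and 3/4 and reduction factor 1/2 or 1/4. On a solvable system of five equations in four unknowns, it converges to a nondegenerate saddle point from an open set without ever rejecting a step or enlarging the radius. Both traps persist under $C^2$-small perturbations of the system.

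**Key words:** Nonlinear equation system, Trust region method, Gauss-Newton model, Saddle point, Basin of attraction

## 1 Introduction

Let $F:R^n\to R^m$ be twice continuously differentiable, and let $\|\cdot\|$ be the Euclidean norm. The system

$$F(x)=0 \tag{1.1}$$

is commonly solved by minimizing $\Psi(x)=\frac12\|F(x)\|^2$. At an iterate $x_k$, a trust region method takes its trial step from

$$\min\ \Phi_k(d)=\tfrac12\|F(x_k)+F'(x_k)d\|^2\quad\text{s.t.}\quad \|d\|\le\Delta, \tag{1.2}$$

where $F'$ is the Jacobian. The traditional method carries $\Delta$ from one iteration to the next [1, 8]. Zhang and Wang [12] start every iteration afresh from $\Delta=\|F(x_k)\|^\gamma$ and reduce the radius until a step is accepted. They proved that bounded runs cluster only at stationary points of $\Psi$, and that convergence to a solution is superlinear under the local error bound condition of [11]. Radii tied to the residual were studied further in [2, 3].

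These results do not say which stationary points with $F\ne0$ can attract the iterates. The question is particularly natural for the method of [12]. Its first radius stays away from zero near such a point, so the method keeps trying long steps. Is this enough to keep it away from saddle points, at least for almost all starting points?

**Definition 1.1.** *A point $x^*$ is a nondegenerate saddle point of index $j$, where $0<j<n$, if $\nabla\Psi(x^*)=0$ and $\nabla^2\Psi(x^*)$ has $j$ negative and $n-j$ positive eigenvalues.*

We say that a property holds for all systems *near* $F$ if it holds for all maps sufficiently close to $F$ in the $C^2$ norm on a sufficiently large ball. Every system near $F$ has a nondegenerate saddle point of the same index close to $x^*$, which we again denote by $x^*$.

Earlier work suggests a positive answer. Trust region methods with exact Hessians reach second order critical points [1]. Many first order methods with a small fixed step size avoid strict saddle points from almost all starting points [5]. Muşat and Boumal proved avoidance for gradient descent with prescribed varying step sizes [7]. They also proved it, for almost every initial step size, for a line search that does not increase the step size near stationary points [6]. Truong [10] proved avoidance of a special class of saddle points for a Levenberg-Marquardt method with line search. In the counterexamples of [9] and [6, Remark 6], an exceptional step size collapses a distant region onto the stable manifold.

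In this paper we show that the answer is negative. The reset radius does test the curvature of $\Psi$ along a null vector of $F'$. Nevertheless, a nondegenerate saddle point of a square system can attract a proportion arbitrarily close to one of the nearby starting points. Nor is backtracking the only cause. On an overdetermined system, the traditional method with standard parameters can be trapped while every trial step is accepted and the radius never increases. Thus the remedy of [6] does not carry over to trust region radii.

In both cases truncated steps alternate with full Gauss-Newton steps. Each kind of step alone is unstable at the saddle point, but their product is stable. Muşat and Boumal [7, Remark 2.7] observed that a product $g_1g_2g_2$ of unstable linear maps can be nilpotent, and our products have the same shape. Their matrices are chosen freely and applied in a prescribed order. Here both maps must come from one function $\Psi$, every step must decrease $\Psi$, and the algorithm must produce the order by itself.

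Section 2 states the algorithm and proves the curvature condition. Section 3 constructs the attracting saddle point. Section 4 treats the traditional method, and Section 5 concludes.

## 2 Algorithm model and curvature on the null space

For a trial step $d$ we write

$$Ared_k(d)=\Psi(x_k)-\Psi(x_k+d),\qquad Pred_k(d)=\Psi(x_k)-\Phi_k(d).$$

The following is the method of [12] with stopping tolerance zero.

**Algorithm 2.1.**

Step 0. Choose $x_0\in R^n$ and $c,\eta\in(0,1)$. Set $k:=0$.

Step 1. If $\nabla\Psi(x_k)=0$, stop. Otherwise choose any $\gamma_k\in(0.5,1)$ and set $p:=0$.

Step 2. Let $d_k^p$ be any solution of (1.2) with $\Delta=c^p\|F(x_k)\|^{\gamma_k}$. If $Ared_k(d_k^p)<\eta\,Pred_k(d_k^p)$, set $p:=p+1$ and repeat Step 2.

Step 3. Set $x_{k+1}=x_k+d_k^p$ and $k:=k+1$. Go to Step 1.

By [12, Lemma 2.3 and Theorem 2.1], Step 2 is repeated finitely often at each iterate, and $\nabla\Psi(x_k)\to0$ along every bounded infinite run. The next assumption is used only in this section.

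**Assumption 2.1.** (i) $m=n$; (ii) the run is infinite, $x_k\to x^*$ and $F(x^*)\ne0$; (iii) $F'(x_k)$ is nonsingular for all large $k$.

**Lemma 2.1.** *Under Assumption 2.1 there is $\delta>0$ such that, for every $p\ge0$, some unit vector $v_p\in\ker F'(x^*)$ satisfies $\Psi(x^*+c^p\delta v_p)\ge\Psi(x^*)$.*

*Proof.* Let $\delta>0$ be a cluster point of $\|F(x_k)\|^{\gamma_k}$, and fix $p$. For large $k$ the solution $d_k^p$ is unique, whether or not it is tried, and

$$0\le Pred_k(d_k^p)=-\nabla\Psi(x_k)^Td_k^p-\tfrac12\|F'(x_k)d_k^p\|^2 .$$

Since $\nabla\Psi(x_k)\to0$, both $Pred_k(d_k^p)$ and $F'(x_k)d_k^p$ tend to zero. An interior solution would be the Newton step, whose predicted reduction $\Psi(x_k)$ stays away from zero. Hence $d_k^p$ lies on the boundary for large $k$.

Since $x_{k+1}-x_k\to0$, the steps $d_k^0,\dots,d_k^p$ are therefore all rejected for large $k$. Now pass to the limit in $Ared_k(d_k^p)<\eta\,Pred_k(d_k^p)$ along a subsequence on which $d_k^p\to c^p\delta v_p$. □

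**Theorem 2.1.** *Under Assumption 2.1 there is a unit vector $v\in\ker F'(x^*)$ with $v^T\nabla^2\Psi(x^*)v\ge0$.*

*Proof.* As $\nabla\Psi(x^*)=0$, Lemma 2.1 and Taylor's formula show that any cluster point of $\{v_p\}$ has this property. □

*Remark.* Second order conditions along test directions were obtained in [4] for models with partial curvature information. Here the reset radius supplies the test direction, and no second derivative is used.

## 3 Convergence to a saddle point

We write $\theta=1-\eta$ and denote the coordinate vectors by $e_i$. The first lemma shows the stabilizing mechanism in two dimensions.

**Lemma 3.1.** *Let $E=\mathrm{diag}(1,0)$ and $C_\ell=\begin{pmatrix}0&b\\b&-2\end{pmatrix}$, where $b^2=4$ if $\ell=2$ and $b^2=(2+2\sqrt{13})/3$ if $\ell=4$. Then $I-C_\ell$ has one positive and one negative eigenvalue, and $C_\ell^\ell\,(I-(I-C_\ell)E)$ is nilpotent.*

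*Proof.* We have $\det(I-C_\ell)=3-b^2<0$ and $I-(I-C_\ell)E=e_2(b,1)$. So the product has rank one and trace $\nu_\ell$, where $\nu_i=(b,1)C_\ell^ie_2$. From $\nu_0=1$, $\nu_1=b^2-2$ and $\nu_{i+1}=-2\nu_i+b^2\nu_{i-1}$ we get $\nu_2=4-b^2$ and $\nu_4=16+4b^2-3b^4$. Thus $\nu_\ell=0$. □

Let $A$ be a symmetric matrix of order $n-1$ such that $H=I-A$ is nonsingular. Let $P$ be an orthogonal projector and $q$ a unit vector in its range. These data are chosen later. For $N>4$ and $x=(x',x_n)$, set

$$D=N^2qq^T+N(P-qq^T)+(I-P),\qquad \xi=Dx',\qquad z=x_n/N,$$

$$F(x)=\Big(\xi,\ 1-\tfrac12\xi^TA\xi+\tfrac12z^2+z^3\Big). \tag{3.1}$$

The polynomial $1+z^2/2+z^3$ has exactly one real root, which is simple. So (3.1) has a unique zero, and its Jacobian is nonsingular there. Near the origin,

$$\Psi=\tfrac12+\tfrac12\xi^TH\xi+\tfrac12z^2+O(\|x\|^3).$$

Moreover, $\ker F'(0)$ is spanned by $e_n$, and

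$$\Psi(te_n)>\Psi(0)\quad\text{for }0<|t|\le2. \tag{3.2}$$

We call $u=(g,z)=(H\xi,z)$ the *state* of $x$. For a system near $F$, the state is computed from $x-x^*$, where $x^*$ is the stationary point close to $0$.

A step $d$ is written as $(s,t)=(Dd',d_n/N)$. It has squared length $\|D^{-1}s\|^2+N^2t^2$ and leads to the state $(g+Hs,z+t)$. The quadratic parts of $Pred$ and of $Ared-\eta\,Pred$ are

$$\pi(s,t)=-g^Ts-\tfrac12\|s\|^2-zt,\qquad f(s,t)=\theta\pi(s,t)+\tfrac12s^TAs-\tfrac12t^2 .$$

A step is called *admissible* at $u$ if there is $\Delta\in[0,\infty]$ such that

(a) the step maximizes $\pi$ among steps of length at most $\Delta$, and it has $f\ge0$;

(b) every interval $[c\delta,\delta]$ with $c\delta>\Delta$ contains a radius for which some maximizer of $\pi$ has $f\le0$.

**Lemma 3.2.** *Fix $N$. Let $F_i\to F$ in $C^2$ and $0\ne\tau_i\to0$. Let $d_i$ be the step accepted by Algorithm 2.1 for $F_i$ at a point $x_i$ with state $\tau_iu_i$, where $u_i\to u\ne0$. Then $\{d_i/\tau_i\}$ is bounded, and its cluster points are admissible at $u$.*

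*Proof.* For large $i$ the first radius lies in $[1/2,2]$. Suppose that $\|d_i\|/|\tau_i|\to\infty$ along a subsequence. The gradient at $x_i$ is $O(|\tau_i|)$, so $Pred\ge0$ gives $\|F_i'(x_i)d_i\|=o(\|d_i\|)$. We may therefore assume that $d_i/\|d_i\|\to\pm e_n$ and $d_i\to te_n$ with $|t|\le2$. If $t\ne0$, then $Ared\ge0$ contradicts (3.2). If $t=0$, then $Ared/\|d_i\|^2\to-1/(2N^2)$, which is again a contradiction.

The functions $Pred(\tau_i\,\cdot)/\tau_i^2$ and $(Ared-\eta\,Pred)(\tau_i\,\cdot)/\tau_i^2$ converge to $\pi$ and $f$, uniformly on bounded sets. Along a subsequence, the accepted radius divided by $|\tau_i|$ tends to some $\Delta\in[0,\infty]$. This gives (a). If $c\delta>\Delta$, then for large $i$ the interval $[c\delta|\tau_i|,\delta|\tau_i|]$ contains a rejected trial radius. Passing to the limit gives (b). □

We next let $N\to\infty$. Define

$$\rho=\max\{1-2c\theta,\ 2\theta-1,\ \tfrac12\}<1,\qquad \phi(g)=\tfrac12g^T(\theta I+A)g,$$

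and let $h(\sigma)=f(-Pg-\sigma(I-P)g,\,0)$. This is a quadratic function of $\sigma$, with

$$h(0)=\phi(Pg),\qquad h(1)=\phi(g),\qquad h'(0)=\theta\|(I-P)g\|^2+(Pg)^TA(I-P)g. \tag{3.3}$$

We define a set-valued map $T$ on two disjoint open sets of states, whose union is denoted by $\Omega$.

*Full states* are those with $\phi(g)>0$. For them,

$$T(g,z)=\big\{(Ag,z^+):\ |z^+|\le\rho|z|+\sqrt{2\phi(g)}\big\}.$$

*Truncated states* are those with $h(0)>0$, $h'(0)<-1$ and $h(1)<-1-z^2/2$. For them,

$$T(g,z)=\big\{(g-HPg-\sigma H(I-P)g,\ z):\ 0\le\sigma\le\phi(Pg)\big\}.$$

The map $T$ is continuous, has compact values and does not depend on $N$.

**Lemma 3.3.** *Let $N\to\infty$ along a sequence, let $u_N=(g_N,z_N)\to u=(g,z)\in\Omega$, and take an admissible step at each $u_N$. Then the new states are bounded, and their cluster points lie in $T(u)$.*

*Proof.* A maximizer of $\pi$ for a radius $\Delta>0$ has a multiplier $\lambda\ge0$, which vanishes if the constraint is inactive, such that

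$$s=-(I+\lambda D^{-2})^{-1}g_N,\qquad \lambda N^2t=-z_N. \tag{3.4}$$

Hence $\|s\|\le\|g_N\|$, $z_Nt\le0$ and $(I-P)s=-(I-P)g_N/(1+\lambda)$. If $\lambda\ge N$, then

$$\Delta^2\le\frac{\|g_N\|^2}{4\lambda}+\frac{z_N^2}{\lambda^2N^2}=O(1/N).$$

So for large $N$ every radius $\Delta\ge cN^{-1/3}$ has $\lambda<N$, and then $Ps=-Pg_N+O(1/N)$.

Let $(s_N,t_N)$ be the admissible step and $\Delta_N$ its radius. Since $f\ge0$, the steps are bounded. We pass to a subsequence converging to $(\bar s,\bar t)$.

Suppose that $u$ is truncated. For radii in $[cN^{-1/3},N^{-1/3}]$ the maximizers tend to $(-Pg,0)$, where $f=h(0)>0$. By (b), $\Delta_N\ge cN^{-1/3}$ for large $N$. Hence $\bar s=-Pg-\sigma(I-P)g$, where we may assume that $\sigma=\lim 1/(1+\lambda_N)$. By (a),

$$0\le h(\sigma)-\theta z\bar t-\tfrac12\bar t^{\,2}\le h(\sigma)+\tfrac12z^2 .$$

This excludes $\sigma=1$. So $\lambda_N$ stays away from zero, and $\bar t=0$ by (3.4). The difference quotient of $h$ at $0$ is an affine function which is below $-1$ at both ends of $[0,1]$. Therefore $0\le h(\sigma)\le h(0)-\sigma$, as required.

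Suppose that $u$ is full. Let $t^*$ be the positive root of $\phi(g)+\theta|z|t-t^2/2$. Then

$$2\theta|z|\le t^*\le2\theta|z|+\sqrt{2\phi(g)}.$$

Fix $0<b<t^*$. For a radius $\Delta\ge cbN$, either $\lambda=0$, or $|t|=\Delta/N+O(1/N)$ and then $\lambda=O(N^{-2})$. In both cases $s\to-g$, and for bounded $t$,

$$f=\phi(g)+\theta|z||t|-\tfrac12t^2+o(1).$$

For $\Delta\in[cbN,bN]$ we have $|t|\le b$, so $f>0$ when $N$ is large. By (b), $\Delta_N\ge cbN$. Consequently $\bar s=-g$, $z\bar t\le0$ and $|\bar t|\le t^*$. If $z\ne0$, the constraint is active by (3.4), and letting $b\to t^*$ gives $|\bar t|\ge ct^*$. Whether or not $z=0$, we obtain

$$|z+\bar t|\le\max\{|z|-ct^*,\ t^*-|z|\}\le\rho|z|+\sqrt{2\phi(g)}. \qquad\square$$

**Lemma 3.4.** *Let $K$ be compact and $V$ open, with $K,T(K),\dots,T^{i-1}(K)\subset\Omega$ and $T^i(K)\subset V$. Then $K$ has a neighborhood $V_0$ with the following property. For every large $N$ there is $\tau_0>0$ such that, for all systems near $F$ and all $0<|\tau|\le\tau_0$, Algorithm 2.1 takes every state in $\tau V_0$ into $\tau V$ in $i$ iterations. The intermediate states are $O(|\tau|)$.*

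*Proof.* Put $V_i=V$. Going backwards, choose bounded open sets $V_l\supset T^l(K)$ with $\overline V_l\subset\Omega$ and $T(\overline V_l)\subset V_{l+1}$. By Lemma 3.3 and compactness, for large $N$ every admissible step at a point of $\overline V_l$ leads into $V_{l+1}$.

Fix such an $N$. For systems near $F$ and small $|\tau|$, one iteration takes $\tau V_l$ into $\tau V_{l+1}$. Otherwise Lemma 3.2 would give an admissible step at a point of $\overline V_l$ that does not lead into $V_{l+1}$. □

We now choose the data so that one truncated step and two full steps reproduce the state on a smaller scale. Fix $a\in(\rho,1)$ and put $Z=5/(a^2-\rho^2)$. The next proof assigns eigenvalues by a rank one correction, a standard device in control theory.

**Lemma 3.5.** *There are $A=\mathrm{diag}(a_1,a_2,a_3,0)$ with $a_1<-1$, $a_2>1$ and $a_3=a$, a unit vector $y\in R^4$ with $y_4>0$, and $\mu\in(0,a^2)$ such that the following hold for $P=yy^T$.*

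*(i) The matrix $A^2(I-HP)$ has eigenvalues $\mu,0,0,0$. For $\mu$ it has an eigenvector $g^*$ with $y^Tg^*=1$ and $g_4^*=0$.*

*(ii) At $g^*$ we have $h(0)=\phi(y)=0$, $h'(0)<-1$ and $h(1)<-1-Z^2/2$. Also $\rho^2Z+4<\mu Z$.*

*(iii) The vectors $g^{(l)}=(a_1^{-l}g_1^*,\,a_2^{-l}g_2^*,\,a_3^{-l}g_3^*,\,0)$ satisfy $0<2\phi(g^{(l)})\le3a^{-2l}$ for all $l\ge1$. Moreover, $(I-HP)g^*=\mu g^{(2)}-y_4e_4$.*

*Proof.* Let $\chi=(\theta+a)a^6/(2+2a)$. For large $\beta$ and $\omega\in[\eta/2,(1+\eta)/2]$, put

$$a_1=-\beta,\qquad a_2=1+\frac1{\omega\beta^2},\qquad \mu=a^2-\frac{\chi}{\beta^2},$$

$$y_i^2=\frac{a_i^2(a_i^2-\mu)}{(1-a_i)\prod_{l\le3,\ l\ne i}(a_i^2-a_l^2)},\qquad i=1,2,3.$$

The three quotients are positive, and we take $y_i>0$. As $\beta\to\infty$, uniformly in $\omega$,

$$\beta y_1^2\to1,\qquad y_2^2\to\omega,\qquad \beta^4y_3^2\to\frac{a^2\chi}{(1-a)(1-a^2)}. \tag{3.5}$$

So we can choose $y_4>0$ with $\|y\|=1$. Then $2\phi(y)=\theta+\sum_{i\le3}a_iy_i^2\to\omega-\eta$. By the intermediate value theorem, for every large $\beta$ some $\omega$ gives $\phi(y)=0$. We use this $\omega$.

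Comparing residues gives

$$1+\sum_{i\le3}\frac{a_i^2(1-a_i)y_i^2}{\zeta-a_i^2}=\frac{\zeta^2(\zeta-\mu)}{\prod_{i\le3}(\zeta-a_i^2)}. \tag{3.6}$$

Multiplying by $\det(\zeta I-A^2)$ shows that $A^2-A^2Hyy^T$ has characteristic polynomial $\zeta^3(\zeta-\mu)$. Set

$$g_i^*=\frac{a_i^2(1-a_i)y_i}{a_i^2-\mu}\quad(i\le3),\qquad g_4^*=0 .$$

Taking $\zeta=\mu$ in (3.6) gives $y^Tg^*=1$. Hence $(I-HP)g^*=g^*-Hy=\mu g^{(2)}-y_4e_4$, and $A^2$ maps this vector to $\mu g^*$. This proves (i) and the last part of (iii).

By (3.5),

$$(g_1^*)^2/\beta\to1,\qquad y_1g_1^*\to1,\qquad g_2^*\to0,\qquad(\theta+a)(g_3^*)^2\to2 .$$

Using (3.3) and $y^TAy=-\theta$, we find

$$h'(0)=\theta\|g^*\|^2+y^TAg^*=-(\eta+o(1))\beta,\qquad h(1)=-(\tfrac12+o(1))\beta^2 .$$

Also $\rho^2Z+4=a^2Z-1$ and $\mu\to a^2$. So (ii) holds for large $\beta$.

Finally, $2\phi(g^{(l)})=\sum_{i\le3}(\theta+a_i)a_i^{-2l}(g_i^*)^2$. Uniformly in $l\ge1$, the first term lies in $[-1-o(1),0]$, the second lies in $[0,o(1)]$, and the third is $(2+o(1))a^{-2l}$. This proves (iii). □

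Let $j\ge1$ and $n\ge2j+4$. We enlarge these matrices to order $n-1$:

$$A=\mathrm{diag}(a_1,a_2,a_3,0)\oplus0_{n-2j-3}\oplus C_2\oplus\dots\oplus C_2,$$

$$P_0=yy^T\oplus I_{n-2j-3}\oplus E\oplus\dots\oplus E,$$

with $j-1$ copies of $C_2$ and of $E$. Vectors in $R^4$ are extended by zeros. Then $H$ is nonsingular and has exactly $j$ negative eigenvalues.

By Lemmas 3.1 and 3.5, $L=A^2(I-HP_0)$ is nilpotent on an invariant complement $W$ of $g^*$. Choose a norm $|\cdot|$ on $W$ with $|Lw|\le\mu|w|/4$. For $\delta>0$ let

$$K=\{(g^*+w,z):\ w\in W,\ |w|\le\delta,\ |z|\le Z\},$$

$$V(b)=\{\tau(g^*+w,z):\ 0<\tau<b,\ w\in W,\ |w|<\delta,\ |z|<Z\}.$$

The set $K$ is compact and $V(b)$ is open.

**Lemma 3.6.** *There are $\delta$, $P$, $q$, an integer $i$ and a positive multiple $u_0$ of $(Hq,0)$ such that $T^3(K)\subset V(a^2)$ and $T^i(u_0)\subset V(2)$. All states to which $T$ is applied here lie in $\Omega$.*

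*Proof.* Consider any orthogonal projector $P$ such that

$$\|P-P_0\|<\delta^2\quad\text{and}\quad\phi\text{ is positive definite on the range of }P. \tag{3.7}$$

For small $\delta$, Lemma 3.5(ii) shows that all states in $K$ are truncated. The block structure and $\phi(y)=0$ give $\phi(P_0g)=O(\delta^2)$ on $K$. Hence also $\phi(Pg)=O(\delta^2)$.

The next two values of $g$ are within $O(\delta)$ of $\mu g^{(2)}-y_4e_4$ and $\mu g^{(1)}$. By Lemma 3.5(iii), both states are full, with $2\phi<4$. After three steps the state $(g^+,z^+)$ therefore satisfies

$$g^+=\mu g^*+Lw+O(\delta^2),\qquad |z^+|\le\rho^2Z+4<\mu Z .$$

Thus $g^+=\tau(g^*+w^+)$ with $\tau=\mu+O(\delta^2)$ and $|w^+|\le\delta/4+O(\delta^2)$. The constants do not depend on $P$. We fix $\delta$ so small that $T^3(K)\subset V(a^2)$ for every $P$ satisfying (3.7).

Such projectors exist. Since $2\phi(y+te_4)=\theta(2ty_4+t^2)>0$ for $t>0$, it suffices to replace $y$ by $y+te_4$, with $t$ small, in the natural basis of the range of $P_0$. The conditions (3.7) are open. So there is $\kappa>0$ such that they still hold when, in addition, the basis vector $e_5$ is replaced by any $e_5+v$ with $\|v\|=\kappa$.

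For an integer $i$ put

$$M=\|H^{-1}g^{(i)}\|/\kappa,\qquad v=H^{-1}g^{(i)}/M,\qquad q=\frac{e_5+v}{\|e_5+v\|},$$

and let $P$ be the corresponding projector. Note that $M=O(a^{-i})$. The state $u_0=(Me_5+g^{(i)},0)$ is a positive multiple of $(Hq,0)$.

By Lemma 3.5(iii), $i$ full steps take $u_0$ through $g^{(i-1)},\dots,g^{(1)}$ to $g^*$. At the end,

$$|z|\le\rho^{i-1}M+\sum_{l=1}^i2\rho^{l-1}a^{-l}\le O\big((\rho/a)^i\big)+\frac2{a-\rho}.$$

Since $2/(a-\rho)<Z$, this is less than $Z$ for large $i$. □

**Theorem 3.1.** *Let $c,\eta,\varepsilon\in(0,1)$, $j\ge1$ and $n\ge2j+4$. There is a cubic map $F:R^n\to R^n$ with a unique zero, at which $F'$ is nonsingular, and with a nondegenerate saddle point $x^*$ of index $j$ that has the following property. For some unit vector $\hat q$, some $R>0$ and all systems near $F$, Algorithm 2.1 converges R-linearly to $x^*$ from every $x_0$ such that*

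$$0<\|x_0-x^*\|\le R,\qquad|\hat q^T(x_0-x^*)|\ge\varepsilon\|x_0-x^*\|. \tag{3.8}$$

*This holds for all choices of the exponents $\gamma_k$ and of the subproblem solutions.*

*Proof.* Take (3.1) with the data of Lemma 3.6, and let $\hat q=(q,0)$. Apply Lemma 3.4 to $K$ and to $\{u_0\}$, and let $V_0$ be the resulting neighborhood of $u_0$. Under (3.8) the state of $x_0$ is

$$N^2\,\hat q^T(x_0-x^*)\,\big[(Hq,0)+O(1/(\varepsilon N))\big].$$

Fix $N$ so large that both applications of Lemma 3.4 are valid and that this state lies in $\tau V_0$ for some $\tau\ne0$ with $|\tau|=O(N^2R)$. Then choose $R$ so that $2|\tau|\le\tau_0$ in both applications.

After $i$ iterations the state lies in $\tau'K$ with $0<|\tau'|<2|\tau|$. From then on, every three iterations lead to a set of the same form, with $|\tau'|$ multiplied by a factor less than $a^2$. The intermediate states are $O(|\tau'|)$. Hence $x_k\to x^*$ R-linearly. □

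*Remark.* As $\varepsilon\to0$, the proportion of the ball covered by (3.8) tends to one. It cannot equal one, since a descent method does not reach $x^*$ from points with $\Psi<\Psi(x^*)$.

The proof uses only three facts about the trial radii: they start in $[1/2,2]$, they decrease to zero, and each is at least $c$ times the previous one. Choosing them at random within these limits therefore does not help.

## 4 The traditional trust region method

We now consider the method with which Algorithm 2.1 is compared in [12, Section 5].

**Algorithm 4.1.**

Step 0. Choose $x_0$, $\Delta_0>0$, $\eta\in(0,1/4)$ and $c\in(0,1)$. Set $k:=0$.

Step 1. If $\nabla\Psi(x_k)=0$, stop. Otherwise let $d_k$ solve (1.2) with $\Delta=\Delta_k$, and put $r_k=Ared_k(d_k)/Pred_k(d_k)$.

Step 2. Set $x_{k+1}=x_k+d_k$ if $r_k\ge\eta$, and $x_{k+1}=x_k$ otherwise.

Step 3. Set $\Delta_{k+1}=c\Delta_k$ if $r_k\le1/4$, $\Delta_{k+1}=2\Delta_k$ if $r_k>3/4$, and $\Delta_{k+1}=\Delta_k$ otherwise. Set $k:=k+1$ and go to Step 1.

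We treat $c=1/2$, used in [12], and $c=1/4$, used in [8, Algorithm 4.1]. Put $\ell=4$ in the first case and $\ell=2$ in the second.

Given a symmetric matrix $A$, $H=I-A$ and $G\succeq0$, the *model iteration* acts on pairs $(g,\Delta)$. Its step $s$ maximizes $\pi(s)=-g^Ts-\frac12\|s\|^2$ subject to $s^TGs\le\Delta^2$. The ratio is $r=1+s^TAs/(2\pi(s))$, an accepted step leads to $g+Hs$, and the radius follows Step 3. The iteration commutes with the scaling $(g,\Delta)\mapsto(\tau g,|\tau|\Delta)$. Starting from $\Delta_0=1$, we define the return map

$$\mathcal R(g_0)=-g_{\ell+1}/\Delta_{\ell+1}.$$

We call $g_0$ *regular* if the constraint is active with a positive multiplier at step $0$, it is inactive at steps $1,\dots,\ell$, and

$$\tfrac14<r_0,r_1<\tfrac34,\qquad\eta<r_2,\dots,r_\ell<\tfrac14 .$$

Then $\Delta_{\ell+1}=c^{\ell-1}$. The first step is $s=-(I+\lambda G)^{-1}g_0$, where $\lambda>0$ is a simple root of $s^TGs=1$. So regularity is an open condition, and near a regular point $\mathcal R$ depends smoothly on $g_0$ and $G$.

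**Lemma 4.1.** *Let $A=\mathrm{diag}(-\beta,0)$ and $G=ww^T$, where $w=(0.8,0.6)^T$. If $\beta>3/4$ is close enough to $3/4$, then $\mathcal R$ has a regular fixed point at which its derivative has spectral radius less than one.*

*Proof.* If $|w^Tg|<\Delta$, the step is $-g$ and leads to $Ag$. If $\kappa=w^Tg-\Delta>0$, the step is $-g+\kappa w$, its multiplier is $\kappa/\Delta$, and it leads to $Ag+\kappa Hw$.

Put $Q=0.64(1+\beta)-\beta$ and $\sigma=c^{\ell-1}/\beta^\ell$. Let $g_0=(\omega/0.8,0)$ with $\kappa=\omega-1>0$. Then

$$g_1=\big((Q\omega-\beta-Q)/0.8,\ 0.6\kappa\big).$$

On regular points, $\mathcal R$ takes its values on the first axis and acts on this axis by $\omega\mapsto(\beta+Q-Q\omega)/\sigma$. Its derivative therefore has eigenvalues $0$ and $-Q/\sigma$. The candidate fixed point is $\omega=(\beta+Q)/(\sigma+Q)$, and for it

$$|w^Tg_1|=|\sigma\omega-0.36\kappa|,\qquad |w^Tg_k|=\beta^{k-1}\sigma\omega,\qquad r_k=1-\beta\qquad(2\le k\le\ell),$$

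$$r_0=1-\frac{\beta(\omega-0.64\kappa)^2}{\omega^2-0.64\kappa^2},\qquad r_1=1-\frac{\beta\sigma^2\omega^2}{\sigma^2\omega^2+0.2304\kappa^2}.$$

At $\beta=3/4$ we have $Q=0.37$, while $\sigma=32/81$ for $c=1/2$ and $\sigma=4/9$ for $c=1/4$. Thus $0<Q<\sigma$. The other quantities are rational numbers, shown to three decimals in Table 4.1.

**Table 4.1.** The cycles at $\beta=3/4$

| $c$ | $k$ | $\Delta_k$ | $\lvert w^Tg_k\rvert$ | $r_k$ |
|---|---|---|---|---|
| 1/2 | 0 | 1 | 1.464 | 0.491 |
| | 1 | 1 | 0.411 | 0.347 |
| | 2 | 1 | 0.434 | $1-\beta$ |
| | 3 | 1/2 | 0.325 | $1-\beta$ |
| | 4 | 1/4 | 0.244 | $1-\beta$ |
| 1/4 | 0 | 1 | 1.375 | 0.463 |
| | 1 | 1 | 0.476 | 0.310 |
| | 2 | 1 | 0.458 | $1-\beta$ |

A slight increase of $\beta$ gives $\eta<1-\beta<1/4$ and preserves all the other strict inequalities. So the candidate is regular and is a fixed point. □

Fix such a $\beta$. With $j$ copies of each added block, let

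$$A=\mathrm{diag}(-\beta,0)\oplus C_\ell\oplus\dots\oplus C_\ell,$$

$$G=\big(ww^T+N^{-2}(I-ww^T)\big)\oplus G_N\oplus\dots\oplus G_N,\qquad G_N=\mathrm{diag}(N^{-2},N^2).$$

**Lemma 4.2.** *For large $N$, the conclusion of Lemma 4.1 holds for these $A$ and $G$.*

*Proof.* The plane of the first two coordinates is invariant. By the implicit function theorem, the fixed point of Lemma 4.1 persists in this plane for large $N$, and the derivative within the plane keeps spectral radius less than one. Its multiplier $\lambda_N$ tends to a positive limit.

The multiplier is an even function of the remaining coordinates. Hence the derivative of $\mathcal R$ at the fixed point is block diagonal, and each added block equals

$$-c^{1-\ell}\,C_\ell^\ell\big(I-(I-C_\ell)(I+\lambda_NG_N)^{-1}\big).$$

As $N\to\infty$, we have $(I+\lambda_NG_N)^{-1}\to E$. By Lemma 3.1, the spectral radius of this block tends to zero. □

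**Theorem 4.1.** *Let $\eta\in(0,1/4)$, $c\in\{1/4,1/2\}$, $j\ge1$ and $n=2j+2$. There are a cubic map $F:R^n\to R^{n+1}$, which has a zero and a nondegenerate saddle point $x^*$ of index $j$, and a nonempty open set $U\subset R^n$ with the following property. For all systems near $F$, all $\Delta_0\in(0,1]$ and all $x_0\in x^*+\Delta_0U$, Algorithm 4.1 converges R-linearly to $x^*$. Every trial step is accepted, and the radius never increases.*

*Proof.* Fix $N$ as in Lemma 4.2. Put $\xi=G^{-1/2}x$ and

$$F_0(\xi)=\big(\xi,\ 1-\tfrac12\xi^TA\xi\big),\qquad F(x)=F_0(\xi)-\xi_1^3F_0(e_1).$$

Then $F$ vanishes at $\xi=e_1$, and $\Psi=\frac12+\frac12\xi^TH\xi+O(\|x\|^3)$. By Lemma 3.1, the origin is a nondegenerate saddle point of index $j$.

By Lemma 4.2, the fixed point has a compact neighborhood $B$ of regular points which $\mathcal R$ maps into the interior of $B$. A small ball in a norm adapted to the derivative will do.

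Consider an iterate $x=x^*+\tau G^{1/2}H^{-1}g$ with $g\in B$ and radius $|\tau|$, and write the steps as $d=\tau G^{1/2}s$. Let $\tau\to0$ and let the system tend to $F$ in $C^2$. Then $Pred/\tau^2$ and $Ared/\tau^2$ converge to $\pi(s)$ and $\pi(s)+\frac12s^TAs$, uniformly on bounded sets. The model subproblems have unique solutions with $\pi>0$, and the model ratios avoid all thresholds. Hence the next $\ell+1$ scaled steps and ratios converge to those of the model, uniformly for $g\in B$.

So there is $\tau_0>0$ such that, for $0<|\tau|\le\tau_0$ and all systems near $F$, these $\ell+1$ iterations have ratios in $(\eta,3/4)$. They end at an iterate and radius of the same form, with $\tau$ replaced by $-c^{\ell-1}\tau$. Induction proves the assertion for $\Delta_0\le\tau_0$, with $U$ the interior of $G^{1/2}H^{-1}B$. Replacing $F(x)$ by $F(\tau_0x)$ gives it for $\Delta_0\le1$. □

*Remark.* The rules for rejected and for very successful steps are never used, so they may be changed freely. In [6], a nonincreasing step size eventually becomes constant, which reduces the iteration to a single smooth map. A nonincreasing radius has no such effect. Here the multiplier of (1.2) keeps switching between zero and a positive value.

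## 5 Conclusion

For square systems with nonsingular Jacobians at the iterates, the reset radius of [12] enforces nonnegative curvature along a null vector of the Jacobian at any limit that is not a solution. It does not enforce a positive semidefinite Hessian. For every choice of the parameters, a nondegenerate saddle point of a suitable system attracts most nearby starting points. With two standard parameter settings, the traditional method also has saddle points that attract open sets. Neither a random start nor a generic perturbation of the system therefore guarantees that these methods avoid saddle points.

The examples are badly scaled, and we make no claim about how often such traps occur in applications. Theorem 4.1 uses one more equation than unknowns, and we do not know whether it holds for square systems. The smallest dimensions in which the two traps can occur also remain open.
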